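# ADAPTIVE SET OBSERVERS FOR UNCERTAIN CONTINUOUS-TIME SYSTEMS: GUARANTEED PARAMETER BOUNDS AND THE MEMORY COST OF EXACTNESS

Claude

*Autonomous unpublished manuscript*

**Abstract** − Interval estimation of $q$ constant parameters is studied for continuous-time LPV systems with interval matrix uncertainty, bounded signals and a state confined to a known box. An adaptive set observer is constructed whose bounds hold at all times under measurement noise, with no cooperativity, detectability or excitation condition. If the states multiplied by uncertain coefficients have known signs, it also recovers, to within $\varepsilon$, every parameter bound that the data imply with tolerance $\varepsilon$ on each of $K$ non-overlapping time intervals of any length. For fixed dimensions it retains $O(\varepsilon^{-q/(K+1)-4}\log(2/\varepsilon))$ bits, and order $\varepsilon^{-q/(K+1)+1}$ bits are necessary in the worst case. For $K=q$ a randomized version has polynomial memory and running time. Without the sign condition, order $\varepsilon^{1-q}/K$ bits can be necessary, up to a logarithm.

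## 1. Introduction

Nonlinear plants that evolve in a bounded domain are often embedded in Linear Parameter-Varying (LPV) models of the form

$$\dot x=A(\rho(t))x+B(\rho(t))u+\phi(y)+G(y)\theta,\qquad y=Cx,\qquad y_v=y+v. \tag{1}$$

Here $x\in R^n$ is the state, $u$ is the input, $y_v\in R^p$ is the noisy output and $\theta\in R^q$ is an unknown constant. The scheduling signal $\rho$ is not measured, and only elementwise bounds on $A$ and $B$ are known. Interval observers enclose the state of such systems [2], [3]. Set inversion [4] encloses the parameters with accuracy $\varepsilon$, but may need order $\varepsilon^{-q}$ boxes.

To avoid this cost, Efimov, Raïssi and Zolghadri [1] proposed a pair of adaptive observers. Their Theorem 1 asserts that the two estimates enclose $\theta$. It assumes zero noise, nonnegative $C$ and $G$, cooperative and stable error dynamics, persistency of excitation (PE) and small gains. It also requires the equilibria of the averaged adaptation laws to lie outside the prior parameter box. It does not compare the interval with the best one that the data allow.

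For linear regressions there are recursive enclosures by ellipsoids [5], by boxes with propagated binding constraints [6], and by error bounds for least squares [7]. Polytopes of fixed complexity converge to the true parameter under PE when the state is measured and the disturbances are random and tightly bounded [8]. Adaptive set observers continue to be developed [9], [10]. To our knowledge, no published observer for (1) combines polynomial complexity with a guarantee relative to the exact feasible parameter set under arbitrary bounded disturbances.

This paper gives such a guarantee and determines its cost. The deciding quantity is the number $K$ of time intervals on which the data must imply a bound before the observer is required to know it. All statements refer to the interval model (2) below.

- Theorem 1 proves the inclusion of $\theta$ without any of the hypotheses of [1] listed above. Under a sign condition on the state, weaker than the one in [1, Theorem 3], it adds exactness up to $\varepsilon$ after $K$ intervals, with memory $\varepsilon^{-q/(K+1)-O(1)}$. For $K=q$ a randomized version is fully polynomial.
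- Theorem 2 shows that this exponent is optimal up to an additive constant, and that polynomial memory requires $K$ of order $q$.
- Theorem 3 shows that, without the sign condition, no fixed $K$ lowers the exponent below $q-1$.

The observer works on sampled data and is much larger than that of [1]. The results concern attainable accuracy and complexity, and the constants are not tuned for practice.

Several ideas are borrowed. Storing selected data is familiar from concurrent learning [11]. Our volume argument is akin to Clarkson's reweighting [12], which underlies multi-pass linear programming [13], [14]. The closest trade-off, in [14], has an exponent of order $q^2/K$ for $K$ passes over the *same* constraints, whereas an observer cannot reread its input. Lemma 1 adapts Dudley's approximation of convex bodies [15]. Theorem 2 iterates the indexing argument on a sphere that is used in one-pass lower bounds [16].

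Section 2 states the problem and Section 3 collects the tools. The observer and the lower bounds are in Section 4. Section 5 treats state estimation and fault detection.

## 2. Problem statement

Inequalities and $|\cdot|$ are elementwise, and $\mathbf 1$ is the vector of ones. The symbol $\|\cdot\|$ denotes the maximum norm and its induced matrix norm. The smallest closed box containing a set $S$ is $\operatorname{hull}S$. Consider

$$\dot x=A(t)x+G(t)\theta+f(t),\qquad y_v=Cx+v, \tag{2}$$

$$|A(t)-A_c|\le\Delta,\quad |f(t)-f_c(t)|\le f_r(t),\quad |v(t)|\le\bar v,\quad x(t)\in X=[x_m,x_M],\quad\theta\in\Theta .$$

All signals are measurable and bounded, $x_m<x_M$, and $\Theta$ is a box. The constants $A_c,\Delta,C,\bar v,X,\Theta$ are known. The observer receives the *record* $d(t)=(G,f_c,f_r,y_v)(t)$. A record is *admissible* if some solution of (2) on $R_+$ generates it.

After an affine change of $\theta$ and a scaling of $x$, $y_v$ and $t$, we may and do assume

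$$\Theta=[-1,1]^q,\quad X\subset[-1,1]^n,\quad \big\||A_c|+\Delta\big\|,\ \|G(t)\|,\ \big\||f_c(t)|+f_r(t)\big\|,\ \|C\|,\ \|\bar v\|\ \le1 . \tag{3}$$

**Remark 1.** System (1) takes the form (2) with $G(t)=G(y_v(t))$ and $f=Bu+\phi(y)+[G(y)-G(y_v)]\theta$. As in [1], the effect of noise on $\phi$ and $G$ is bounded through Lipschitz constants and included in $f_r$. This step loses nothing if $v\equiv0$, or if $\phi$ and $G$ depend only on exactly measured signals. □

For a time interval $I$ and $\varepsilon\ge0$, let $\Theta^*_\varepsilon(I)$ be the set of $\theta\in\Theta$ for which some absolutely continuous $x$ satisfies, almost everywhere on $I$,

$$\begin{gathered}|\dot x-A_cx-G\theta-f_c|\le\Delta|x|+f_r+\varepsilon\mathbf 1,\\ |y_v-Cx|\le\bar v+\varepsilon\mathbf 1,\qquad x_m-\varepsilon\mathbf 1\le x\le x_M+\varepsilon\mathbf 1 .\end{gathered} \tag{4}$$

As $A$ ranges over its interval, $Ax$ fills the box with centre $A_cx$ and radius $\Delta|x|$ [17]. Hence $\Theta_0^*(I)$ is the exact set of parameters compatible with the record on $I$.

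Let $\chi_j(x_j)$ be the affine function equal to $|x_j|$ at $x_{m,j}$ and $x_{M,j}$. Its slope lies in $[-1,1]$, and $|x|\le\chi(x)\le\mathbf 1$ on $X$. Replacing $\Delta|x|$ by $\Delta\chi(x)$ in (4) defines a convex set $\Theta_\varepsilon(I)\supset\Theta^*_0(I)$.

**Assumption 1.** *For every nonzero column $j$ of $\Delta$, either $x_{m,j}\ge0$ or $x_{M,j}\le0$.* □

This assumption is used only where it is stated. It gives $\Theta_0(I)=\Theta_0^*(I)$ and $\Theta_\varepsilon(I)\subset\Theta^*_\varepsilon(I)$.

A *set observer with $b$ bits* has, at integer times, a state that takes at most $2^b$ values. The state at time $k+1$ is an arbitrary function of $k$, the state at time $k$ and the record on $[k,k+1]$. The outputs $\hat\theta_m(t),\hat\theta_M(t)$ are functions of $t$ and the latest state. They must satisfy $\hat\theta_m(t)\le\theta\le\hat\theta_M(t)$ along every solution of (2).

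**Definition 1.** *A set observer is $(K,\varepsilon)$-exact if there is a finite delay $t_d$ such that*

$$[\hat\theta_m(t),\hat\theta_M(t)]\subset\operatorname{hull}\Big(\bigcup_{l=1}^K\Theta^*_\varepsilon(I_l)\Big)+\varepsilon\Theta \tag{5}$$

*for every admissible record, every $t$, and all intervals $I_1,\dots,I_K\subset[0,t-t_d]$ with nonempty disjoint interiors.* □

Thus, if each of the $K$ intervals implies $\theta_i\le c$, the observer must report $\hat\theta_{M,i}\le c+\varepsilon$. It is not told where the intervals are. They may be arbitrarily long and may carry different data. For $K=1$ the observer competes with an estimator that stores the whole record.

## 3. Preliminaries

*A. Convex bodies*

Let $\mu$ be Lebesgue measure on $R^q$, scaled so that $\mu(\Theta)=1$. Three known results are needed.

- *Helly's theorem* [18]. A finite family of convex sets in $R^q$ with empty intersection has a subfamily of at most $q+1$ sets with empty intersection.
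- *John's theorem* [18]. Every convex body in $R^q$ lies in an ellipsoid whose contraction by the factor $q$ about its centre lies in the body.
- *Volume estimation* [19]. Let a convex body be given by a membership oracle, an inner ball and an outer ball. A randomized algorithm finds its volume with relative error $\delta$ and probability at least $3/4$, in time polynomial in $q$, $1/\delta$ and the input size.

**Lemma 1.** *Let $P_0\supset\dots\supset P_N$ be nonempty compact convex subsets of $\Theta$. Suppose that $P_0$ contains a Euclidean ball of radius $h$, and that each $P_{l-1}$ has a point at Euclidean distance at least $h$ from $P_l$. Then*

$$N\le 9q^2h^{-1}\big[(25q^3/h)^q\mu(P_0)\big]^{1/2}.$$

**Proof.** Let $U$ be the Euclidean unit ball, and let $\lambda_i$ be the semi-axes of John's ellipsoid around $P_0$. The volume of $U$ is at least $(2/\sqrt q)^q$, so

$$h\le\lambda_i\le q^{3/2},\qquad \prod_i\lambda_i\le q^{3q/2}\mu(P_0).$$

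After a rigid motion the ellipsoid is $D^2U$, with $D=\operatorname{diag}(\sqrt{\lambda_i})$. Put $Q_l=D^{-1}P_l\subset DU$ and $\mathcal G=2DU\cap\sqrt{h/q}\,\mathbb Z^q$. Then

$$\#\mathcal G\le\prod_i5\sqrt{q\lambda_i/h}\le\big[(25q^3/h)^q\mu(P_0)\big]^{1/2}.$$

For $g\in\mathcal G$, the squared Euclidean distance from $g$ to $Q_l$ is nondecreasing in $l$ and at most $9q^2$. It therefore suffices to show that each step increases one of these numbers by at least $h$.

By separation, there are $w\in P_{l-1}$ and a unit vector $a$ with $a^T(w-w')\ge h$ for all $w'\in P_l$. Let $\xi=D^{-1}w$. Round the coordinates of $\xi+Da\in2DU$ towards zero to obtain $g=\xi+Da+e\in\mathcal G$ with $\|e\|_2^2\le h$. For every $\xi'\in Q_l$,

$$\|g-\xi'\|_2^2-\|g-\xi\|_2^2=2(Da+e)^T(\xi-\xi')+\|\xi-\xi'\|_2^2\ge2h-\|e\|_2^2\ge h .$$

Since $\xi\in Q_{l-1}$, the claim follows. ∎

*B. A counting bound*

**Lemma 2.** *Let a map $M$, defined on the subsets of a finite set, take at most $2^b$ values. Put $F(Z)=\bigcap\{Z':M(Z')=M(Z)\}$. For a uniformly random subset $Z$, $\mathbb E\,\#F(Z)\le b$.*

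**Proof.** Every set with the value $M(Z)$ contains $F(Z)$, so this value has probability at most $2^{-\#F(Z)}$. Hence $\mathbb E\,\#F(Z)$ is at most the entropy of $M(Z)$, which is at most $b$. ∎

## 4. Interval parameters estimation

Fix $0<\varepsilon\le1$. Put $\tau=\lceil18/\varepsilon\rceil\le19/\varepsilon$ and $h=1/\tau$.

*A. The ideal case*

Suppose first that memory is unlimited. We show that the unmeasured state can be eliminated one window at a time.

On the step $[jh,(j+1)h]$, let $G_j,f_{c,j},f_{r,j}$ be the mean values of $G,f_c,f_r$. Let $y_j^+$ and $y_j^-$ be the essential supremum and infimum of $y_v$. Round all entries towards zero to multiples of $h/q$. Then $\|G_j\|\le1$, and each rounding error has norm at most $h$.

Define the blocks $J_k=[k\tau,(k+1)\tau]$ for $k\ge0$. *Window* $k\ge1$ is $J_{k-1}\cup J_k$. Its rounded data occupy

$$b_0=O\big((nq+p)h^{-2}\log(q/h)\big)$$

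bits. Let $W_k(\sigma)$ be the set of $\theta\in\Theta$ for which there are points $x_j\in X$, one for each node $jh$ of the window, such that on every step

$$\begin{gathered}\big|h^{-1}(x_{j+1}-x_j)-A_cx_j-G_j\theta-f_{c,j}\big|\le\Delta\chi(x_j)+f_{r,j}+\sigma\mathbf 1,\\ y_j^+-\bar v-\sigma\mathbf 1\le Cx_j\le y_j^-+\bar v+\sigma\mathbf 1 .\end{gathered} \tag{6}$$

These constraints are linear, so $W_k(\sigma)$ is a polytope. It grows with $\sigma$.

**Lemma 3.**

(a) *The true parameter belongs to every $W_k(6h)$.*

(b) *If $\theta\in W_k(\sigma)$, $\theta'\in\Theta$ and $\|\theta'-\theta\|\le s$, then $\theta'\in W_k(\sigma+s)$.*

(c) *If $I\subset J_{k_1}\cup\dots\cup J_{k_2}$ with $k_1<k_2$, then $\bigcap_{k=k_1+1}^{k_2}W_k(9h)\subset\Theta_\varepsilon(I)$.*

**Proof.** (a) Take $x_j=x(jh)$. By (3), $\|x(t)-x_j\|\le3h$ on the step. Hence

$$|\dot x-A_cx_j-G\theta-f_c|\le\Delta|x_j|+f_r+3h\mathbf 1 .$$

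Averaging and adding three rounding errors gives the first line of (6) with $\sigma=6h$. The second line holds with $\sigma=4h$.

(b) Keep the same points $x_j$ and use $\|G_j\|\le1$.

(c) Let $\theta$ lie in the intersection, and let $x_j^{(k)}$ solve (6) on window $k$. Use $x_j=x_j^{(k_1+1)}$ on $J_{k_1}$ and $x_j=x_j^{(k_2)}$ on $J_{k_2}$. On each intermediate block $J_k$ set

$$x_j=(1-s_j)x_j^{(k)}+s_jx_j^{(k+1)},\qquad s_j=(jh-k\tau)/\tau .$$

The definitions agree at the ends of the blocks, and $x_j\in X$. Since $s_{j+1}-s_j=h^2$, the difference quotient of $x_j$ is the convex combination of the two difference quotients with weights $1-s_j$ and $s_j$, plus the term $h(x_{j+1}^{(k+1)}-x_{j+1}^{(k)})$. That term has norm at most $2h$. So (6) holds on all the blocks with $\sigma=11h$, and its first line holds for the unrounded means with $\sigma=14h$.

Consequently $h^{-1}(x_{j+1}-x_j)$ is the mean over the step of a function

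$$g(t)=A_cx_j+G(t)\theta+f_c(t)+\Lambda_j[\Delta\chi(x_j)+f_r(t)]+e_j ,$$

where $\Lambda_j$ is diagonal, $\|\Lambda_j\|\le1$ and $\|e_j\|\le14h<1$. By (3), $\|g(t)\|\le4$.

Define $x(t)=x_j+\int_{jh}^tg$ on each step. This function is absolutely continuous across the nodes, and $\|x(t)-x_j\|\le4h$. Replacing $x_j$ by $x(t)$ in $A_cx_j$ and $\Delta\chi(x_j)$ costs at most $4h$ in total. Thus $x$ satisfies the three conditions defining $\Theta_\varepsilon(I)$ with tolerances $18h$, $16h$ and $4h$. None of these exceeds $\varepsilon$. ∎

The error in (c) does not depend on the number of windows. It remains to decide which windows to keep.

*B. The adaptive set observer equations*

Given an integer $K\ge1$, set

$$R_K=\big\lceil(25q^3/h)^{q/(K+1)}\big\rceil,\qquad\eta=\frac1{(q+1)R_K}.$$

Start with $\hat\theta_M=\mathbf 1$. For each coordinate $i$ and each level $\beta\in h\mathbb Z\cap[-1,1-2h]$, run a separate *test*. A test keeps the data of a list $S$ of windows, initially empty. The list defines

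$$P=H\cap\bigcap_{l\in S}W_l(8h),\qquad H=\{\theta\in\Theta:\theta_i\ge\beta\}.$$

When window $k$ ends, each running test applies the first of the following rules whose condition holds.

1. If $\bigcap_{l\in S\cup\{k\}}W_l(6h)$ has no point with $\theta_i\ge\beta+2h$, replace $\hat\theta_{M,i}$ by $\min\{\hat\theta_{M,i},\beta+2h\}$ and stop the test.
2. If $\mu(P)>R_K^{1-K}$, append $k$ to $S$ exactly when $\mu(P\setminus W_k(8h))>\eta\mu(P)$.
3. If $\mu(P)\le R_K^{1-K}$, append $k$ to $S$ exactly when $P\not\subset W_k(9h)$.

The bound $\hat\theta_m$ is produced in the same way, with $-\theta_i$ in place of $\theta_i$.

*C. Inclusion, accuracy and complexity*

**Theorem 1.** *Consider (2), (3), and let $K\ge1$ and $0<\varepsilon\le1$. The observer above has the following properties.*

(i) *Along every solution, $\hat\theta_m(t)\le\theta\le\hat\theta_M(t)$ for all $t\ge0$, and the intervals are nested.*

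(ii) *Inclusion (5) holds with $t_d=38/\varepsilon$ and with $\Theta_\varepsilon$ in place of $\Theta_\varepsilon^*$. In particular, under Assumption 1 the observer is $(K,\varepsilon)$-exact.*

(iii) *With an absolute implied constant, the number of retained bits is*

$$b=O\Big((nq+p)\,q^3\,\varepsilon^{-4}\log(2q/\varepsilon)\,\big(475q^3/\varepsilon\big)^{q/(K+1)}\Big).$$

(iv) *Let $K=q$, let the constants in (2) be rational, and let $0<\gamma<1$. A randomized version always satisfies (i). With probability at least $1-\gamma$ it satisfies (ii) for all admissible records simultaneously. Its memory and its time per window are polynomial in $n,p,q,1/\varepsilon,\log(1/\gamma)$ and the bit size of the constants.*

**Proof.** (i) Only rule 1 changes a bound. By Lemma 3(a), it applies only if the true parameter satisfies $\theta_i<\beta+2h$.

For the other parts we use an invariant:

$$P\text{ contains a cube of side }2h,\quad\text{and so}\quad\mu(P)\ge h^q. \tag{7}$$

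Initially this follows from $\beta\le1-2h$. If rule 1 does not apply at window $k$, there is $\theta'\in\bigcap_{l\in S\cup\{k\}}W_l(6h)$ with $\theta_i'\ge\beta+2h$. The cube $(1-h)\theta'+h\Theta$ lies in $\Theta$, within distance $2h$ of $\theta'$. By Lemma 3(b) it lies in $P\cap W_k(8h)$. This proves (7), whether or not $k$ is appended.

(ii) Number the intervals in time order. Let $c$ be the supremum of $\theta_i$ over $\bigcup_l\Theta_\varepsilon(I_l)$, and let $\beta$ be the smallest multiple of $h$ greater than $c$. We prove that $\hat\theta_{M,i}(t)\le\beta+2h$, which is at most $c+3h\le c+\varepsilon$. This is clear if $\beta>1-2h$. Otherwise, suppose for a contradiction that the test $(i,\beta)$ is still running at time $t$.

If some $I_l$ lies in one block, it lies in a window $k$ that ends by time $\sup I_l+2\tau\le t$. Lemma 3(c) gives $H\cap W_k(9h)=\emptyset$, so rule 1 would have stopped the test.

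Hence the shortest chain of blocks $J_{k_1},\dots,J_{k_2}$ covering $I_l$ has $k_1<k_2$. Put $\mathcal K_l=\{k_1+1,\dots,k_2\}$. Consecutive chains share at most one block, so these groups of windows are disjoint and follow one another. All are processed by time $t$. Lemma 3(c) gives

$$H\cap\bigcap_{k\in\mathcal K_l}W_k(9h)=\emptyset,\qquad l=1,\dots,K. \tag{8}$$

Suppose rule 2 is used throughout a group, and let $P'$ and $P''$ be the sets $P$ before and after it. By (8) and Helly's theorem, at most $q+1$ of the sets $H\cap W_k(8h)$, $k\in\mathcal K_l$, already have empty intersection. The corresponding sets $P''\setminus W_k(8h)$ therefore cover $P''$. Such a set is empty if $k$ was appended. Otherwise its measure is at most $\eta\mu(P')$, because $P$ only shrinks. Thus

$$\mu(P'')\le(q+1)\eta\,\mu(P')=\mu(P')/R_K . \tag{9}$$

It follows that $\mu(P)\le R_K^{1-K}$ after the first $K-1$ groups: either rule 3 has already been used, or (9) applies $K-1$ times.

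Rule 3 is then used throughout the last group. At its end, $P\subset W_k(9h)$ for every $k\in\mathcal K_K$, appended or not. By (8), $P$ is empty, which contradicts (7). The lower bounds are symmetric.

(iii) Each window appended by rule 2 multiplies $\mu(P)$ by at most $1-\eta$. By (7), there are at most $\eta^{-1}q\ln(1/h)\le2q^2R_K/h$ such windows.

When rule 3 appends $k$, Lemma 3(b) shows that the old set $P$ has a point farther than $h$ from the new one. Apply Lemma 1 from the first use of rule 3. The number of windows appended by this rule is at most

$$9q^2h^{-1}\big[R_K^{K+1}R_K^{1-K}\big]^{1/2}=9q^2R_K/h .$$

There are at most $4q/h$ tests. Their lists, their stop flags and the current window occupy $O(q^3R_Kh^{-2}b_0)$ bits. Now substitute $1/h\le19/\varepsilon$.

(iv) Replace $R_K$ by $2/h$, also in the definition of $\eta$. Keep rule 1. In place of rules 2 and 3, estimate the fraction $\mu(P\setminus W_k(8h))/\mu(P)$ to within $\eta/4$, and append $k$ if the estimate exceeds $\eta/2$. Never let a list exceed $N_0=\lceil4\eta^{-1}q\ln(1/h)\rceil$ windows. Part (i) and (7) are unaffected.

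Suppose all estimates are correct. An appended window then removes a fraction at least $\eta/4$, so by (7) the limit $N_0$ never blocks an addition. A rejected window removes a fraction at most $\eta$, so (9) holds. After $q$ groups we would have $\mu(P)\le(h/2)^q$, contrary to (7). This proves (ii).

Rule 1 is a linear program of polynomial size. So are the membership tests for $P$ and $P\cap W_k(8h)$. When rule 1 does not apply, its solution supplies a cube of side $2h$ inside both bodies. Hence [19] gives the estimate in polynomial time.

The input of an estimate consists of $i$, the sign, $\beta$ and at most $N_0+1$ windows. It is described by a polynomial number $b_1$ of bits. The median of $O(b_1+\log(1/\gamma))$ independent runs fails with probability at most $\gamma2^{-b_1}$. Following Adleman [20], draw the random bits once, at $t=0$, and reuse them. By the union bound, with probability at least $1-\gamma$ they give correct estimates for all possible inputs. ∎

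Part (iii) counts retained information. Running time is claimed only in part (iv).

Call a record *recurrent* if, for all $T,\delta>0$, there are arbitrarily large $s$ such that each of the four components of $d(t+s)-d(t)$ has norm at most $\delta$ almost everywhere on $[0,T]$. Periodic and Bohr almost periodic records are recurrent.

**Corollary 1.** *Let Assumption 1 hold and let the admissible record be recurrent. For every $K$ and $\varepsilon$ the interval of Theorem 1 is eventually constant. As $\varepsilon\to0$, this final interval tends to $\operatorname{hull}\Theta_0^*(R_+)$, which is contained in the interval of every set observer.*

**Proof.** The bounds are monotone and take finitely many values. Every point of $\Theta_0^*(R_+)$ can generate the record, so every set observer must enclose it.

Take $T=1/\varepsilon$, $\delta=\varepsilon/3$ and $K$ disjoint recurrence intervals $[s,s+T]$. For each of them $\Theta_\varepsilon([s,s+T])\subset\Theta_{2\varepsilon}([0,T])$. By Theorem 1(ii), the final interval lies in $\operatorname{hull}\Theta_{2\varepsilon}([0,1/\varepsilon])+\varepsilon\Theta$.

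The trajectories that define these sets are uniformly bounded and uniformly Lipschitz. Their differential inequality is equivalent to its integrated form on all subintervals, which is preserved by locally uniform limits. By the Arzelà–Ascoli theorem, every limit of points of $\Theta_{2\varepsilon}([0,1/\varepsilon])$ as $\varepsilon\to0$ belongs to $\Theta_0(R_+)=\Theta_0^*(R_+)$. ∎

The next statement uses only the stability and excitation hypotheses of [1]. It does not need Assumption 1.

**Corollary 2.** *Let $|A_o-A_c|\le\Delta$ and $\|e^{(A_o-LC)t}\|\le\kappa e^{-\alpha t}$ for some $A_o$, $L$ and $\alpha>0$. Suppose the solution of $\dot\Omega=(A_o-LC)\Omega-G$, $\Omega(0)=0$, satisfies*

$$\int_t^{t+\ell}\Omega^TC^TC\Omega\,ds\succeq\vartheta I_q\quad\text{for all }t\ge0,$$

*with $\ell,\vartheta>0$. Put $\nu=\|\Delta\|+\sup_t\|f_r(t)\|+\|\bar v\|+\varepsilon$ and $T=\ell+\alpha^{-1}\ln(1/\varepsilon)$. Then*

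$$\|\hat\theta_M(t)-\hat\theta_m(t)\|\le c\,\nu\quad\text{for }t\ge KT+38/\varepsilon,$$

*where $c$ depends only on $\kappa,\alpha,\|L\|,p,\ell,\vartheta$.*

**Proof.** Let $\theta'\in\Theta_\varepsilon([s,s+T])$ with trajectory $x'$, and put $e=x'-x$ and $\tilde\theta=\theta'-\theta$. Then $\dot e=A_oe+G\tilde\theta+w$ with $\|w\|\le8\nu$, and $\|Ce\|\le2\nu$. As in [1], the variable $\delta=e+\Omega\tilde\theta$ obeys

$$\dot\delta=(A_o-LC)\delta+LCe+w,\qquad\|\delta(s)\|\le3+2\kappa/\alpha .$$

On the last $\ell$ time units of the interval, $e^{-\alpha(t-s)}\le\varepsilon\le\nu$. There $\|\delta\|\le c_1\nu$, with $c_1$ depending only on $\kappa,\alpha,\|L\|$, and so $\|C\Omega\tilde\theta\|\le(c_1+2)\nu$. The PE condition gives $\vartheta\|\tilde\theta\|_2^2\le p\ell(c_1+2)^2\nu^2$. Apply Theorem 1(ii) to $K$ consecutive intervals of length $T$. ∎

**Remark 2.** The inclusion in [1, Theorem 1(ii)] can fail as stated when $q=3$. In the notation of [1], take $A_m=A_M=-I_3$, $C=I_3$, $L_o=0$, $B=0$, $u=1$, $\phi=0$, $\theta=\theta_M$ and zero initial observation errors. Let $Q$ be tridiagonal with diagonal entries 2 and neighbouring entries 1, and let $G\ge0$ be its Cholesky factor, $G^TG=Q$. Take $B_m=-Gz$ and $B_M=Gz'$, with $z>0$ and $z'>\theta_M-\theta_m$.

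The averaged equilibria are $\theta_M+z$ and $\theta_M-z'$, so the hypotheses of part (ii).a hold. For $\Gamma_m=\gamma I_3$, the estimate that should bound $\theta$ from above satisfies

$$\hat\theta_m(t)-\theta=(I_3-e^{-sQ})z,\qquad s=\gamma\int_0^t(1-e^{-r})^2dr .$$

The $(1,3)$ entry of $e^{-Q}$ is $e^{-2}(\cosh\sqrt2-1)/2>0$. For $z$ close to $(0,0,1)^T$, the first component is therefore negative at $s=1$, however small $\gamma$ is. □

*D. Lower bound in the convex case*

The next two theorems also cover randomized observers whose inclusion always holds and which satisfy (5) with probability at least $1/2$ on each record. Indeed, the proofs give a distribution on records, independent of the observer, under which every deterministic observer with too little memory fails with probability greater than $1/2$.

**Theorem 2.** *Let $n=p=1$, $A_c=\Delta=\bar v=0$, $C=1$ and $X=[-1,1]$, so that Assumption 1 holds. Let $1\le K\le q-2$ and $0<384\sqrt q\,\varepsilon\le1$. Every $(K,\varepsilon)$-exact observer with $b$ bits satisfies*

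$$4Kb\ge\max\Big\{\big(4^{K+1}\cdot24\sqrt q\,\varepsilon\big)^{1-\frac q{K+1}},\ \big(384\sqrt q\,\varepsilon\big)^{\frac{1-m}2}\Big\},\qquad m=\Big\lfloor\frac{q-1}K\Big\rfloor .$$

**Proof.** Use records with $y_v\equiv0$ and $f_c=f_r=1/2$. To *announce* a vector $g$ with $\|g\|_1\le2\sqrt q$ means to set $G=g^T/(2\sqrt q)$ for one time unit.

A parameter $\theta\in\Theta$ is compatible with such a record exactly when $g^T\theta\le0$ for all announced $g$. In particular, $\theta=0$ makes every such record admissible. Conversely, if $g$ is announced during $I$, integration of (4) gives

$$g^T\theta\le6\sqrt q\,\varepsilon\quad\text{for all }\theta\in\Theta^*_\varepsilon(I). \tag{10}$$

Write $\theta=(\theta_1,\psi)$. Put $\delta=(24\sqrt q\,\varepsilon)^{1/(K+1)}$, suppose for now that $4\delta\le1$, and let $N=\lceil(4\delta)^{-(q-K-1)}\rceil$. The record consists of $K$ rounds, after which $G=0$.

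Round $l$ starts with a ball

$$\mathcal B_{l-1}=\{c+rw:w\in V,\ \|w\|_2\le1\},\qquad r=\delta^{l-1},\quad\dim V=q-l,\quad c\perp V,$$

where $\mathcal B_0$ is the unit ball of $R^{q-1}$. Choose unit vectors $a_1,\dots,a_N\in V$ at mutual distances at least $4\delta$. They exist because, by comparison of volumes, a maximal $4\delta$-separated subset of the unit ball of $R^{q-K-1}$ has at least $N$ points. Lifting it to a hemisphere does not decrease distances.

Draw an index $\iota$ uniformly. Then draw $Z$ uniformly among the subsets of $\{1,\dots,N\}$ that contain $\iota$. For $j=1,\dots,N$, announce

$$g_j=\big(-r(1-2\delta^2),\,a_j\big)\quad\text{if }j\in Z,$$

and announce $0$ otherwise. End the round by announcing $g_*=(r(1-\delta^2),-a_\iota)$.

We have $g_\iota+g_*=(r\delta^2,0)$ and $r\delta^2\ge\delta^{K+1}$. By (10), each round therefore implies $\theta_1\le1/2$. Exactness requires $\hat\theta_{M,1}\le1/2+\varepsilon<1$ after the last round and the delay.

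Let $\mathcal B_l$ have centre $c+r(1-\delta^2)a_\iota$, subspace $V\cap a_\iota^\perp$ and radius $r\delta$. Its points are $\psi=c+rw$ with $w\in V$ and

$$a_\iota^Tw=1-\delta^2,\qquad\|w\|_2\le1,\qquad\|w-a_\iota\|_2\le2\delta .$$

For $j\ne\iota$ we get $\|w-a_j\|_2\ge2\delta$, hence $a_j^Tw\le1-2\delta^2$. Thus $\mathcal B_l\subset\mathcal B_{l-1}$. Moreover, every $(1,\psi)$ with $\psi\in\mathcal B_l$ is compatible with $g_*$ and with all $g_j$, $j\ne\iota$.

Condition on the earlier rounds, and let $M(Z)$ be the observer state after the first $N$ announcements of the round. Each pair with $\iota\in Z$ has probability $2^{1-N}/N$. By Lemma 2, the probability that $\iota\in F(Z)$ is at most $2b/N$.

Suppose $4Kb<N$. With probability greater than $1/2$, every round then has a set $Z'\not\ni\iota$ with $M(Z')=M(Z)$. Substituting these sets leaves the state at the end of each round unchanged. The new record is compatible with $(1,\psi)$ for any $\psi\in\mathcal B_K$. Inclusion forces $\hat\theta_{M,1}\ge1$ at all later times, on both records. This contradicts exactness, so $4Kb\ge N$.

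For the second bound, take $K$ disjoint groups of $m$ coordinates of $\psi$. Put $\delta=(24\sqrt q\,\varepsilon)^{1/2}\le1/4$ and $N=\lceil(4\delta)^{1-m}\rceil$. In round $l$, apply the construction with $r=1$ and $c=0$ to group $l$. The same argument applies, with $\psi$ assembled from one point of the resulting ball in each group.

The second bound is at least 1. It therefore implies the first in the omitted case $4\delta>1$. ∎

For fixed dimensions and fixed $K\le q-2$, Theorems 1 and 2 place the optimal worst-case exponent of $1/\varepsilon$ under Assumption 1 between

$$\frac q{K+1}-1\qquad\text{and}\qquad\frac q{K+1}+4 .$$

For $\varepsilon=1/q$ and $K=o(q)$, the second bound grows faster than every polynomial in $q$. So the choice $K=q$ in Theorem 1(iv) has the optimal order. The rounds carry different data, and no lower bound is claimed for periodic records.

*E. Lower bound in the nonconvex case*

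**Theorem 3.** *Let $q\ge2$, $0<16q\varepsilon\le1$ and $N=\lceil(16q\varepsilon)^{1-q}\rceil$. There is a system (2), (3) with $n=q+1$ and $p=1$, violating Assumption 1, for which every $(K,\varepsilon)$-exact observer has*

$$b\ge\frac N{4K\lceil\log_2(4KN)\rceil}.$$

**Proof.** Take $x=(z,y)\in[-1,1]^{q+1}$, $y_v=y$, and

$$\dot z=-z+\tfrac12(\theta-s(t)),\qquad\dot y=a(t)^Tz-u(t),\qquad|a_j(t)|\le1/q,$$

with known signals $s(t)\in\Theta$ and $u(t)\in[0,1]$. Use records with $y_v\equiv0$. Write $D(\theta,s)=\|\theta-s\|_1/q$.

To *exclude* a point $s$, hold $s(t)=s$ for $\lceil\ln(3/\varepsilon)\rceil+1$ time units. Set $u=7\varepsilon$ in the last unit and $u=0$ before. This has two effects.

- In the last unit, an exact solution has $\|z-(\theta-s)/2\|\le\varepsilon$. If $D(\theta,s)\ge16\varepsilon$, then $\|z\|_1/q\ge7\varepsilon$, so some $a(t)$ keeps $y=0$. Such a $\theta$ remains compatible.
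- In the last unit, a solution of (4) has $\|z-(\theta-s)/2\|\le2\varepsilon$. Integrating the inequality for $\dot y$ gives $7\varepsilon\le D(\theta,s)/2+5\varepsilon$. Hence $D(\theta,s)\ge4\varepsilon$.

Fix a finite $\varepsilon$-net, in the metric $D$, inside $\{\theta\in\Theta:\theta_1\ge0\}$. Only its points will be excluded. Since $16\varepsilon\le1/q$, any parameter with $\theta_1=-1$ makes the record admissible. Also fix a set $\mathcal C$ of $N$ points on the face $\theta_1=1$, at mutual distances $D\ge32\varepsilon$. A grid of spacing $32q\varepsilon$ provides them.

The *message* $Z\subset\mathcal C$ runs through the net in a fixed order and excludes each point $s$, with one exception. If $D(c,s)<16\varepsilon$ for some $c\in\mathcal C\setminus Z$, it keeps $u=0$ for the same duration instead. All points of $\mathcal C\setminus Z$ are compatible with this message.

A net point is at distance less than $16\varepsilon$ from at most one point of $\mathcal C$. So messages whose union is $\mathcal C$ exclude the whole net. On an interval $I$ that contains them, $\Theta^*_\varepsilon(I)\subset\{\theta_1<0\}$.

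Send $K$ rounds of $m=\lceil\log_2(4KN)\rceil$ independent uniform messages, and then set $s=0$, $u=0$. With probability at least $1-KN2^{-m}\ge3/4$, every round has union $\mathcal C$. Exactness then requires $\hat\theta_{M,1}\le\varepsilon$ after the delay.

Apply Lemma 2 to each message, conditioned on the earlier ones. The union of the $Km$ sets $F(Z)$ has expected size at most $Kmb$. If $4Kmb<N$, Markov's inequality shows that with probability greater than $3/4$ this union misses some $c\in\mathcal C$. Every message can then be replaced by one that omits $c$ and leads to the same state. The new record is compatible with $c$, so $\hat\theta_{M,1}\ge1$ at all later times.

Both events occur together with probability greater than $1/2$, which contradicts exactness. ∎

## 5. Set state observer and fault detection

State bounds need no further stored data. At a node $jh$, minimize and maximize each coordinate of $x_j$ subject to $\theta\in[\hat\theta_m,\hat\theta_M]$, to node values in $X$, and to (6) with $\sigma=6h$ on the steps of the current window received so far. By the proof of Lemma 3(a), the resulting box contains $x(jh)$. Enlarged by $3h$, it contains $x(t)$ until the next node. No optimality is claimed for these bounds.

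If $\theta=0$ describes the fault-free plant, raise an alarm when $0\notin W_k(6h)$. This takes one linear program per window. By Lemma 3(a), there are no false alarms. By Lemma 3(c), if $0\notin\Theta_\varepsilon([0,t])$, an alarm occurs by time $t+38/\varepsilon$. The proof of (c) does not use admissibility of the record, so this also covers faults that vary in time.

## 6. Conclusion

For LPV systems with bounded signals and a known state box, guaranteed parameter intervals can be maintained under noise without cooperativity, stability or excitation hypotheses. Under Assumption 1 they recover, up to $\varepsilon$, every bound implied with tolerance $\varepsilon$ on $K$ non-overlapping intervals. The optimal worst-case memory exponent is then $q/(K+1)$, up to an additive constant, and a number of intervals proportional to $q$ is necessary and sufficient for polynomial memory. Without Assumption 1, the same observer is accurate relative to a convex relaxation, while exactness can require memory close to the $\varepsilon^{-q}$ of set inversion. The additive constant in the exponent remains open.
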